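\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\scalpr}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Sharp Bounds for the Weighting Method in Second-Order KT-Invex Vector Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the weighting method can fail in second-order KT-invex problems with $n\geqq 2$ objectives. A theorem of Ivanov asserts that every second-order Kuhn-Tucker point of such a problem solves a weighting problem. We show that, on the contrary, for $n\geqq 3$ every nonempty finite set of pairwise incomparable vectors is the Pareto front of an unconstrained polynomial second-order KT-invex problem in which no weighting problem has a local solution. We then bound the set of values of those second-order Kuhn-Tucker points which solve no weighting problem. For C$^1$ data under the Mangasarian-Fromovitz constraint qualification, this set is countably $(n-2)$-rectifiable. Under the same qualification it is countably $(n-3)$-rectifiable for C$^2$ data with at most one constraint, and it is empty for C$^1$ data with a closed upper image. Both dimensions are attained by polynomial problems. Without a constraint qualification, its Hausdorff dimension is at most $n-2$ for C$^\infty$ data, but for every finite $k$ it equals $n-1$ for some C$^k$ problem in sufficiently many variables.
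\end{abstract}

\section{Introduction}

One of the main uses of generalized convexity in vector optimization is to guarantee that the efficient points can be found by minimizing weighted sums of the objectives. We study this question for the problem
\medskip

Minimize$\quad f(x)\quad$subject to$\quad x\in X,\; g(x)\leqq 0$.\hfill (P)
\medskip

\noindent
Here $X\subset\R^s$ is open, and $f:X\to\R^n$ and $g:X\to\R^m$ are Fr\'echet differentiable, with $n\geqq 2$. The case $m=0$ is the unconstrained one. We write $S$ for the feasible set and call $U:=f(S)+\R^n_+$ the upper image. Let $\Lambda$ be the set of vectors in $\R^n_+$ whose components add up to $1$. Each $\lambda\in\Lambda$ gives a weighting problem
\medskip

Minimize$\quad\scalpr{\lambda}{f(x)}\quad$subject to$\quad x\in S$.\hfill ${\rm (P_\lambda)}$
\medskip

The convex case goes back to Geoffrion \cite{geo68}. Osuna-G\'omez, Beato-Moreno and Rufi\'an-Lizana \cite{osu99} extended Martin's KT-invexity \cite{mar85} to (P). In this class every Kuhn-Tucker point solves a weighting problem; see \cite{iva25} for a recent treatment of this first-order theory. Ivanov \cite{iva13} introduced the larger class of second-order KT-invex problems. Theorem 9 of \cite{iva13} asserts in particular the following implication.

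\medskip
\noindent
(W)\quad \emph{Every second-order Kuhn-Tucker point of a second-order KT-invex problem is a global solution of ${\rm (P_\lambda)}$ for some $\lambda\in\Lambda$.}
\medskip

The proof in \cite{iva13} compares a point $x$ with a feasible point $y$ by means of a critical direction $d(x,y)$, and it takes $\lambda$ from the multipliers which belong to that direction. Thus $\lambda$ may depend on $y$. It is known that second-order multipliers cannot always be chosen independently of the direction \cite{ben80,beh18}. This fact alone does not refute (W), because invexity is a global requirement imposed at every feasible point. Two questions arise:

1) Is (W) true?

2) If it is not, how large can the set of exceptions be?

\noindent
We measure the exceptions in the space of the objectives. Let $\M$ be the set of values $f(x)$ of those second-order Kuhn-Tucker points $x$ which solve no weighting problem. We call its elements the \emph{missed values}, so that (W) says $\M=\emptyset$.

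The answer to the first question is negative, and we know of no earlier counterexample. The table answers the second one for second-order KT-invex problems. In it MFCQ stands for the Mangasarian-Fromovitz constraint qualification at all feasible points.

\begin{center}
\begin{tabular}{lll}
\hline
Assumptions & The set $\M$ & Theorems\\
\hline
C$^1$, MFCQ, $U$ closed & is empty & \ref{th-closed}\\
C$^2$, MFCQ, $m\leqq 1$ & is $(n-3)$-rectifiable & \ref{th-rect}, \ref{th-sharp}\\
C$^1$, MFCQ & is $(n-2)$-rectifiable & \ref{th-rect}, \ref{th-sharp}\\
C$^\infty$ & has dimension at most $n-2$ & \ref{th-sard}, \ref{th-sharp}\\
C$^k$, $k<\infty$, $s$ large & can have dimension $n-1$ & \ref{th-cantor}\\
\hline
\end{tabular}
\end{center}

\noindent
Here a set is called $k$-rectifiable if it is covered by countably many Lipschitz images of subsets of $\R^k$. Such a set has Hausdorff dimension at most $k$. For $k=0$ it is at most countable, and for $k<0$ we agree that it is empty. Every dimension in the table is attained. We do not discuss the converse of (W), which is also part of \cite[Theorem 9]{iva13}.

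Several of our tools are classical. Quadratic forms whose maximum is nonnegative, although no convex combination of them is, are the usual source of direction-dependent multipliers \cite{ben80}. Two forms on a vector space cannot behave in this way \cite{din41,yua90}. Dividing a set according to the symmetries of its tangent cones is a standard method for convex functions \cite{alb92} and in geometric analysis \cite{whi97}. The observation which makes this method applicable here is that, for C$^1$ data under MFCQ, second-order KT-invexity forces $U$ to have a tangent cone at every efficient value and identifies that cone.

In Section \ref{s2} we express the definitions of \cite{iva13} through one cone. In Section \ref{s3} we prove (W) for a closed upper image under MFCQ, and in Section \ref{s4} we obtain the two rectifiability bounds. Section \ref{s5} contains the constructions which satisfy MFCQ: problems with a prescribed finite Pareto front, problems which attain the bounds, and a problem whose missed values are dense in the boundary of $U$. In Section \ref{s6} we drop the constraint qualification.

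\section{A Cone Which Describes Second-Order KT-Invexity}
\label{s2}

The inequalities $<$ and $\leqq$ between vectors are componentwise, $e=(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm. A point $x\in S$ is \emph{weakly efficient} if no $y\in S$ has $f(y)<f(x)$. It is \emph{efficient} if $y\in S$ and $f(y)\leqq f(x)$ imply $f(y)=f(x)$. The values of the efficient points form the \emph{Pareto front}. An \emph{antichain} is a set in which $z\leqq z'$ holds only for $z=z'$.

For $x\in S$ let $A(x)=\{j\mid g_j(x)=0\}$. MFCQ holds at $x$ if some vector $w$ satisfies $\nabla g_j(x)w<0$ for all $j\in A(x)$. As in \cite{iva13}, we put
\[
h''(x,d)=\lim_{t\to+0}2t^{-2}\,[h(x+td)-h(x)-t\nabla h(x)d].
\]
A direction $d$ is \emph{critical} at $x$ if $\nabla f(x)d\leqq 0$ and $\nabla g_j(x)d\leqq 0$ for $j\in A(x)$. Let $D(x)$ be the set of critical directions for which $f''(x,d)$ and $g_j''(x,d)$, $j\in A(x)$, exist and are finite. Note that $0\in D(x)$.

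\begin{definition}[\cite{iva13}]
A point $x\in S$ is a second-order Kuhn-Tucker point (second-order KT point) if for each $d\in D(x)$ there are $\lambda\in\Lambda$ and $\mu_j\geqq 0$, $j\in A(x)$, such that the function $\ell=\scalpr{\lambda}{f}+\sum_{j\in A(x)}\mu_jg_j$ satisfies $\nabla\ell(x)=0$ and $\ell''(x,d)\geqq 0$.
\end{definition}

\begin{definition}[\cite{iva13}]
The problem {\rm (P)} is second-order KT-invex if for all $x,y\in S$ there are $d\in D(x)$, $\eta\in\R^s$ and $\omega\geqq 0$ with
\[
f(y)-f(x)\geqq\nabla f(x)\eta+\omega f''(x,d),\qquad
0\geqq\nabla g_j(x)\eta+\omega g_j''(x,d),\quad j\in A(x).
\]
\end{definition}

Since $\omega h''(x,d)=h''(x,\sqrt\omega\,d)$, the factor $\omega$ can be absorbed into $d$. Let $C(x)$ be the set of all $\xi\in\R^n$ for which some $d\in D(x)$ and $\eta\in\R^s$ satisfy
\begin{equation}\label{cone}
\nabla f(x)\eta+f''(x,d)\leqq\xi,\qquad \nabla g_j(x)\eta+g_j''(x,d)\leqq 0,\quad j\in A(x).
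\end{equation}
This is a cone, not necessarily convex, with $0\in C(x)$ and $C(x)+\R^n_+=C(x)$. We denote its closure by $T(x)$, and we introduce the linear subspace
\[
L(x):=\{u\in\R^n\mid T(x)+\R u\subset T(x)\}.
\]

\begin{lemma}\label{lem-basic}
{\rm (a)} The problem {\rm (P)} is second-order KT-invex if and only if $U-f(x)\subset C(x)$ for every $x\in S$.

{\rm (b)} A point $x\in S$ is a second-order KT point if and only if $C(x)$ contains no vector $\xi<0$. At all other feasible points $C(x)=\R^n$.

{\rm (c)} Let $x$ be a second-order KT point of a second-order KT-invex problem. Then $x$ is weakly efficient. If $T(x)$ is convex, in particular if $\dim L(x)\geqq n-1$, then $x$ solves a weighting problem.
\end{lemma}

\begin{proof}
Part (a) restates the definition. For (b), fix $d\in D(x)$. By Motzkin's theorem of the alternative (see \cite[Lemma 1]{iva13}), multipliers for $d$ exist if and only if the system
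\[
\nabla f(x)\eta+\omega f''(x,d)<0,\quad \nabla g_j(x)\eta+\omega g_j''(x,d)\leqq 0\ \ (j\in A(x)),\quad\omega\geqq 0
\]
has no solution $(\eta,\omega)$. This proves the equivalence. If $C(x)$ contains $\xi<0$, then it contains $t\xi+\R^n_+$ for all $t>0$, hence all of $\R^n$.

In (c), weak efficiency follows from (a) and (b). The cone $T(x)$ does not meet the open negative orthant. If it is convex, separation gives $\lambda\in\Lambda$ with $\scalpr{\lambda}{\xi}\geqq 0$ on $T(x)$, and $x$ solves ${\rm (P_\lambda)}$ by (a). If $\dim L(x)\geqq n-1$, then $T(x)$ is the preimage of a cone in the space $\R^n/L(x)$ of dimension at most one, so it is convex.
\end{proof}

The next lemma uses the parabolic curves from the proof of \cite[Theorem 1]{iva13}.

\begin{lemma}\label{lem-tangent}
Let $f$ and $g$ be of class C$^1$, and let MFCQ hold at $x\in S$. If $\xi\in C(x)$ and $\eps>0$, then
\[
f(x)+\tau(\xi+\eps e)\in U\quad\textrm{for all sufficiently small }\tau>0.
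\]
In particular, if $x$ is weakly efficient, then it is a second-order KT point.
\end{lemma}

\begin{proof}
Take $d$ and $\eta$ from (\ref{cone}), and add to $\eta$ a small positive multiple of the vector $w$ from MFCQ. Then
\[
\nabla f(x)\eta+f''(x,d)<\xi+\eps e,\qquad \nabla g_j(x)\eta+g_j''(x,d)<0,\quad j\in A(x).
\]
Put $y(t)=x+td+\frac12t^2\eta$. Let $h$ be a component of $f$ or an active constraint. The mean value theorem on the segment from $x+td$ to $y(t)$ and the continuity of $\nabla h$ give
\[
h(y(t))=h(x)+t\nabla h(x)d+\tfrac12t^2\,[\nabla h(x)\eta+h''(x,d)]+o(t^2).
\]
Since $d$ is critical, for small $t>0$ the point $y(t)$ is feasible and $f(y(t))\leqq f(x)+\frac12t^2(\xi+\eps e)$. This is the first claim. If $C(x)$ contains $\xi<0$, that claim with a small $\eps$ shows that $x$ is not weakly efficient.
\end{proof}

\section{Problems with a Closed Upper Image}
\label{s3}

Lemmas \ref{lem-basic} and \ref{lem-tangent} say that $U$ lies in its tangent cone at each value of $f$. Sets with this property are called pseudoconvex in \cite{aub90}. When $U$ is closed, a familiar continuation argument applies.

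\begin{theorem}\label{th-closed}
Let {\rm (P)} be second-order KT-invex with C$^1$ data, and let MFCQ hold at every feasible point. If $U$ is closed, then it is convex. In that case the weakly efficient points, the second-order KT points and the solutions of weighting problems form one and the same set.
\end{theorem}

\begin{proof}
Fix $b\in U$ and $\eps>0$. Given $a\in U$, choose $x\in S$ with $f(x)\leqq a$. Then $b-f(x)\in C(x)$, so $f(x)+\tau(b+\eps e-f(x))\in U$ for small $\tau>0$. Adding the nonnegative vector $(1-\tau)(a-f(x))$, we obtain
\begin{equation}\label{step}
a+\tau(b+\eps e-a)\in U\quad\textrm{for all small }\tau>0.
\end{equation}
Consider the longest initial part of the segment from $a$ to $b+\eps e$ which lies in $U$. Its endpoint belongs to $U$, because $U$ is closed. By (\ref{step}), applied at this endpoint, that part must be the whole segment. Letting $\eps\to 0$, we conclude that $U$ is convex.

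If $x$ is weakly efficient, we can separate $U$ from $\{z\mid z<f(x)\}$, and so $x$ solves a weighting problem. Solutions of weighting problems are always weakly efficient. Weakly efficient points and second-order KT points coincide by Lemmas \ref{lem-basic}(c) and \ref{lem-tangent}.
\end{proof}

The set $U$ is closed, for instance, when all sets $\{x\in S\mid f(x)\leqq z\}$ are compact. Theorem \ref{th-finite} will show that closedness cannot be omitted, and Example \ref{ex-sphere} that MFCQ cannot be omitted.

\section{Upper Bounds for the Set of Missed Values}
\label{s4}

We need two lemmas. The first concerns arbitrary Lipschitz functions and is of the type mentioned in the introduction.

\begin{lemma}\label{lem-strat}
Let $\sigma:\R^n\to\R$ be Lipschitz and $0\leqq k<n$. Let $E$ be the set of zeros $z$ of $\sigma$ such that $\gamma_z(v)=\lim_{t\to+0}\sigma(z+tv)/t$ exists for every $v$ and the subspace
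\[
L_z=\{u\mid\gamma_z(v+tu)=\gamma_z(v)\textrm{ for all }v\in\R^n,\ t\in\R\}
\]
has dimension at most $k$. Then $E$ is $k$-rectifiable.
\end{lemma}

\begin{proof}
Let $z\in E$. The function $\gamma_z$ is positively homogeneous and Lipschitz. The limit which defines it is uniform on bounded sets, because $\sigma$ is Lipschitz.

We first note that $u\in L_z$ as soon as $\gamma_z(v+u)=\gamma_z(v)$ for all $|v|\leqq 1$. Indeed, homogeneity then gives $\gamma_z(v+tu)=\gamma_z(v)$ whenever $t>|v|$. Hence, for arbitrary $v$, arbitrary $a\in\R$ and large $t$,
\[
\gamma_z(v+au)=\gamma_z(v+au+tu)=\gamma_z(v).
\]

Fix a countable dense family of $(n-k)$-dimensional subspaces of $\R^n$. Fix also a countable uniformly dense family of continuous functions on the ball $|v|\leqq 2$. Choose $V$ in the first family with $V\cap L_z=\{0\}$. By the preceding paragraph and compactness, there is a rational $\delta>0$ with
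\[
\max_{|v|\leqq 1}|\gamma_z(v+u)-\gamma_z(v)|>4\delta\quad\textrm{for all unit vectors }u\in V.
\]
Choose $\gamma$ in the second family within $\delta/2$ of $\gamma_z$. Then
\begin{equation}\label{far}
\max_{|v|\leqq 1}|\gamma(v+u)-\gamma(v)|>2\delta\quad\textrm{for all unit vectors }u\in V,
\end{equation}
and for some rational $\rho>0$
\begin{equation}\label{near}
|\sigma(z+tv)-t\gamma(v)|\leqq\delta t\quad\textrm{for }|v|\leqq 2,\ 0<t\leqq\rho.
\end{equation}

There are countably many choices of $(V,\delta,\gamma,\rho)$. It is therefore enough to fix one which satisfies (\ref{far}), and to consider a set $E'$ of diameter at most $\rho$ whose points satisfy (\ref{near}). Let $z$ and $z'=z+tu$ be points of $E'$, with $t>0$ and $|u|=1$. Since $z'+tv=z+t(v+u)$, inequality (\ref{near}) at $z$ and at $z'$ gives
\[
|\gamma(v+u)-\gamma(v)|\leqq 2\delta\quad\textrm{for all }|v|\leqq 1.
\]
The unit vectors $u$ with this property form a compact set, which does not meet $V$ by (\ref{far}). Their distance from $V$ is thus at least some $\kappa>0$. Hence the orthogonal projection of $E'$ to the $k$-dimensional space $V^\perp$ is injective, and its inverse is Lipschitz with constant $1/\kappa$.
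\end{proof}

The second lemma relies on the theorem of Dines \cite{din41}: the image of a real vector space under a pair of quadratic forms is a convex subset of $\R^2$.

\begin{lemma}\label{lem-dines}
Let {\rm (P)} be second-order KT-invex with C$^2$ data and $m\leqq 1$. Let MFCQ hold at $x\in S$. If $\dim L(x)\geqq n-2$, then $T(x)$ is convex.
\end{lemma}

\begin{proof}
Write $T=T(x)$, $L=L(x)$ and $F=\nabla f(x)$. If there is an active constraint $g$, put $G=\nabla g(x)\ne 0$ and $c(d)=g''(x,d)$, and choose $w$ with $Gw=1$. Otherwise put $G=0$, $c=0$ and $w=0$. Define
\[
H=\{\eta\mid G\eta\leqq 0\},\qquad q(d)=f''(x,d)-c(d)Fw.
\]
The components of $q$ are quadratic forms. Replacing $\eta$ in (\ref{cone}) by $\eta-c(d)w$, we find
\begin{equation}\label{formula}
C(x)=FH+q(D(x))+\R^n_+.
\end{equation}
In particular, $T+FH+\R^n_+\subset T$.

Let $N=\{d\in H\mid Fd\in L\}$. This convex cone contains $\ker G$, so it equals $\ker G$ or $H$. In both cases $N':=N\cup(-N)$ is a subspace and $q(N)=q(N')$. Moreover $D(x)\subset N$, because for a critical $d$ we have both $Fd\in FH$ and $-Fd\in\R^n_+$.

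We claim that $q(N)\subset T$. Let $d\in N$ and $\eps>0$. For small $t>0$ the point
\[
y(t)=x+td-\tfrac12t^2(c(d)+\eps)w
\]
is feasible, since an active constraint takes there the value $tGd-\frac12\eps t^2+o(t^2)$. By invexity, $f(y(t))-f(x)\in T$. We may subtract $tFd\in L$ without leaving $T$, and we get
\[
\tfrac12t^2\,[q(d)-\eps Fw]+o(t^2)\in T.
\]
Divide by $\frac12t^2$, and let first $t$ and then $\eps$ tend to $0$. This proves the claim.

By the claim and (\ref{formula}), $T$ is the closure of $(q(N')+L)+FH+\R^n_+$. The space $\R^n/L$ has dimension at most two, so $q(N')+L$ is convex by the theorem of Dines. Therefore $T$ is convex.
\end{proof}

\begin{theorem}\label{th-rect}
Let {\rm (P)} be second-order KT-invex with C$^1$ data, and let MFCQ hold at every feasible point.

{\rm (a)} The set $\M$ is $(n-2)$-rectifiable.

{\rm (b)} If, in addition, the data are of class C$^2$ and $m\leqq 1$, then $\M$ is $(n-3)$-rectifiable. In particular, it is empty for $n=2$ and at most countable for $n=3$.
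\end{theorem}

\begin{proof}
We may assume that $\M\ne\emptyset$, so that a weakly efficient point exists. We use the scalarizing function of Gerth and Weidner \cite{ger90},
\[
\sigma(z)=\inf\{\tau\mid z+\tau e\in U\}.
\]
It is finite, it has Lipschitz constant $1$ in the maximum norm, and it vanishes at the values of the weakly efficient points.

Let $x$ be a second-order KT point and $z=f(x)$. Put
\[
\gamma(v)=\inf\{\tau\mid v+\tau e\in C(x)\}.
\]
This function is finite by Lemma \ref{lem-basic}(b), and it is positively homogeneous. We have $\gamma(v+\tau e)=\gamma(v)-\tau$ and $T(x)=\{v\mid\gamma(v)\leqq 0\}$. Hence $\gamma$ is invariant under translations along $\R u$ exactly when $u\in L(x)$.

The inclusion $U-z\subset C(x)$ gives $\sigma(z+tv)\geqq t\gamma(v)$ for all $t>0$. Conversely, let $\tau>\gamma(v)$. By Lemma \ref{lem-tangent}, $z+t(v+\tau e)\in U$ for small $t>0$, that is, $\sigma(z+tv)\leqq t\tau$. Therefore
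\[
\lim_{t\to+0}\sigma(z+tv)/t=\gamma(v)\quad\textrm{for all }v,
\]
and $L_z=L(x)$ in the notation of Lemma \ref{lem-strat}.

Suppose now that $x$ solves no weighting problem. By Lemma \ref{lem-basic}(c), $T(x)$ is not convex and $\dim L(x)\leqq n-2$. Under the assumptions of (b), Lemma \ref{lem-dines} gives $\dim L(x)\leqq n-3$, which is impossible for $n=2$. Lemma \ref{lem-strat} completes the proof.
\end{proof}

\section{Problems with a Prescribed Pareto Front}
\label{s5}

We call a map $Q:\R^N\to\R^n$, together with a cone $K\subset\R^N$, a \emph{model} if $Q$ is of class C$^1$, $Q(tu)=t^2Q(u)$ for $t\geqq 0$, and the following conditions hold:

\medskip
(Q1) for every $u\in K$ some component of $Q(u)$ is nonnegative;

(Q2) if $\xi\in\R^n$ has a positive component, then $Q(u)\leqq\xi$ for some $u\in K$.
\medskip

\begin{lemma}\label{lem-model}
The following are models.

{\rm (i)} For $n\geqq 3$: $K=\R^n$, $Q_i(u)=u_iu_{i+1}$ for $i<n$, and $Q_n(u)=(-1)^{n+1}u_nu_1$.

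{\rm (ii)} For $n=2$: $K=\R$ and $Q(u)=(-\max(u,0)^2,\,-\min(u,0)^2)$.

{\rm (iii)} For $n=2$: $K=\R^2_+$ and $Q(u)=(u_1(u_2-u_1),\,u_2(u_1-u_2))$.
\end{lemma}

\begin{proof}
In case (i), $\prod_i(-Q_i(u))=-\prod_iu_i^2\leqq 0$, which gives (Q1). Let $\xi_i>0$. By homogeneity we may assume that $\xi\geqq-e$. Choose $\delta\in(0,1]$ with $\delta^2\leqq\xi_i$. Reading indices modulo $n$, put $|u_i|=|u_{i+1}|=\delta$ and $|u_j|=1/\delta$ for all other $j$. Choose the signs of $u_{i+1},u_{i+2},\dots,u_{i+n}=u_i$ one after another so that $Q_j(u)<0$ for all $j\ne i$. Because $n\geqq 3$, each of these $Q_j$ contains at most one factor of modulus $\delta$. Hence $Q_j(u)\leqq-1\leqq\xi_j$ for $j\ne i$, and $Q_i(u)\leqq\delta^2\leqq\xi_i$.

In cases (ii) and (iii), condition (Q1) is evident. Condition (Q2) holds because $Q(K)$ contains the rays through $(-1,0)$ and $(0,-1)$.
\end{proof}

\begin{theorem}\label{th-finite}
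Let $Y\subset\R^n$ be a nonempty finite antichain. There is a second-order KT-invex problem with $X=\R^s$ and the following properties:

{\rm (a)} its efficient points, weakly efficient points and second-order KT points coincide, and their values form the set $Y$;

{\rm (b)} no weighting problem has a local solution, so that $\M=Y$.

\noindent
For $n\geqq 3$ the problem can be chosen polynomial and unconstrained, with $s=n+3$. For $n=2$ it can be chosen either unconstrained with a locally Lipschitz gradient, or polynomial with the two constraints $x_1\geqq 0$, $x_2\geqq 0$.
\end{theorem}

\begin{proof}
Take the corresponding model $(Q,K)$ from Lemma \ref{lem-model}, and let $Y=\{z^1,\dots,z^k\}$. By Hermite interpolation there is a polynomial map $Z:\R\to\R^n$ of degree at most $4k-1$ with $Z(r)-z^j=O((r-j)^4)$ as $r\to j$, for $j=1,\dots,k$. For $u\in\R^N$, $r\in\R$ and $t\in\R^2$ put
\[
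b(u,r)=|u|^4+\prod_{j=1}^k(r-j)^4,\qquad p(t)=t_1^2+(t_1t_2-1)^2.
\]
Here $p$ is the well-known positive polynomial which does not attain its infimum. Its only stationary point is $t=0$, and $p(\tau,\tau)=1-\tau^2+\tau^4$. With $x=(u,r,t)$, our problem is to minimize
\begin{equation}\label{example}
f(x)=Z(r)+Q(u)+b(u,r)\,(M+p(t))\,e\quad\textrm{subject to }u\in K,
\end{equation}
where the constant $M\geqq 0$ is chosen in Step 1. In case (iii) the constraints are written as $-u_1\leqq 0$, $-u_2\leqq 0$.

\emph{Step 1: the choice of $M$.} Consider the continuous function
\[
\delta(u,r)=\max_j\,\min_i\,\bigl(z^j-Z(r)-Q(u)\bigr)_i,\qquad u\in K,\ r\in\R.
\]
The zeros of $b$ are the points $(0,l)$, $l=1,\dots,k$. Near $(0,l)$ the terms with $j\ne l$ are negative, because $Y$ is an antichain. By (Q1), the term with $j=l$ is at most $|Z(r)-z^l|$, which is $O(b)$. At infinity, $\delta=O(1+|u|^2+|r|^{4k-1})=O(b)$. On the remaining compact set, $b$ is bounded away from zero. So $\delta\leqq Mb$ on $K\times\R$ for some $M\geqq 0$. With this $M$, every feasible $x$ with $b>0$ satisfies
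\begin{equation}\label{above}
\max_i\,(f(x)-z^j)_i\geqq b(u,r)\,p(t)>0,\qquad j=1,\dots,k.
\end{equation}
At the points with $b=0$ the map $f$ takes its values in $Y$. Hence, for every feasible $y$ and every $l$, the vector $f(y)-z^l$ is zero or has a positive component.

\emph{Step 2: points with $b>0$.} We vary only $t$, which does not affect the constraints. If $t\ne 0$, take $d=0$ and $\eta=(0,0,-\nabla p(t))$ in (\ref{cone}). If $t=0$, take $\eta=0$ and $d=(0,0,(1,1))$; this direction is critical and $f''(x,d)=-2be$. In both cases $C(x)$ contains a negative vector, so $C(x)=\R^n$ and $x$ is not a second-order KT point. Furthermore, an arbitrarily small change of $t$ decreases all objectives. Thus $x$ is not weakly efficient, and it is not a local solution of any weighting problem.

\emph{Step 3: points with $b=0$.} Let $x=(0,l,t)$. Then $f(x)=z^l$ and $\nabla f(x)=0$. A direction $d$ is critical exactly when its first block $d_u$ lies in $K$, and $f''(x,d)=2Q(d_u)$. Therefore
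\[
C(x)=Q(K)+\R^n_+.
\]
By (Q1), $x$ is a second-order KT point. By Step 1 it is efficient, and by Step 1 and (Q2) we have $U-f(x)\subset C(x)$. Together with Step 2 and Lemma \ref{lem-basic}(a), this proves invexity and (a).

Let $\lambda\in\Lambda$. Since $n\geqq 2$, there is a vector $\xi$ with a positive component and with $\scalpr{\lambda}{\xi}<0$. By (Q2), $\scalpr{\lambda}{Q(u)}<0$ for some $u\in K$. Then
\[
\scalpr{\lambda}{f(\tau u,l,t)-f(x)}=\tau^2\scalpr{\lambda}{Q(u)}+O(\tau^4)<0
\]
for small $\tau>0$. This proves (b).
\end{proof}

\begin{example}\label{ex-small}
For $n=3$ and $Y=\{0\}$ we can delete the variable $r$ in (\ref{example}) and take $M=0$, since (\ref{above}) then follows directly from (Q1). We obtain the unconstrained second-order KT-invex problem on $\R^5$ with
\[
f(u,t)=(u_1u_2,\;u_2u_3,\;u_3u_1)+|u|^4\,\bigl(t_1^2+(t_1t_2-1)^2\bigr)\,(1,1,1).
\]
The points with $u=0$ are efficient second-order KT points. None of them is even a local minimizer of a weighted sum. Thus {\rm (W)} is false. By Theorem \ref{th-rect}(b), an unconstrained C$^2$ counterexample needs at least three objectives.
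\end{example}

We now show that neither dimension in Theorem \ref{th-rect} can be lowered, and that both additional assumptions in its part (b) are needed.

\begin{theorem}\label{th-sharp}
{\rm (a)} For every $n\geqq 3$ there is an unconstrained polynomial second-order KT-invex problem for which $\M$ contains a linear subspace of dimension $n-3$.

{\rm (b)} For every $n\geqq 2$ there is a second-order KT-invex problem for which $\M$ contains a linear subspace of dimension $n-2$. It can be chosen either unconstrained with a locally Lipschitz gradient, or polynomial with two sign constraints.

In each case the subspace consists of values of efficient points.
\end{theorem}

\begin{proof}
Let $f$ be the objective from Theorem \ref{th-finite} with $Y=\{0\}$ and $n_0$ components, where $n_0=3$ for (a) and $n_0=2$ for (b). Add free variables $w\in\R^{n-n_0}$, write $\Sigma w$ for the sum of their components, and put
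\[
\tilde f(x,w)=\bigl(f(x)-(\Sigma w)e,\;w\bigr).
\]
If $(d,\eta,\omega)$ verifies the invexity of the original problem for a pair $x,y$, then $((d,0),(\eta,w'-w),\omega)$ verifies it for the pair $(x,w),(y,w')$ in the new problem.

Let $x$ be efficient for $f$, and suppose that $\tilde f(y,w')\leqq\tilde f(x,w)$. Then $w'\leqq w$ and
\[
f(y)\leqq f(x)+(\Sigma w'-\Sigma w)e\leqq f(x).
\]
This forces $f(y)=f(x)$ and $w'=w$. So $(x,w)$ is efficient for every $w$, and it is a second-order KT point by Lemma \ref{lem-tangent}. The values of these points form a subspace of dimension $n-n_0$.

Finally, let $(\lambda,\lambda')$ be a weight vector for $\tilde f$. If $\lambda=0$, the weighted sum is a nonconstant linear function of $w$. If $\lambda\ne 0$, it has no minimizer with respect to $x$, by Theorem \ref{th-finite}(b). Hence no weighting problem has a solution.
\end{proof}

The bounds of Theorem \ref{th-rect} do not extend to the closure of $\M$. Nor is the failure of (W) confined to improperly efficient points. Recall that an efficient point $x$ is properly efficient in the sense of Geoffrion \cite{geo68} if and only if, for some $\kappa>0$,
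\[
\max_i\,(f_i(y)-f_i(x))\geqq\kappa\,|f(y)-f(x)|\quad\textrm{for all }y\in S.
\]

\begin{theorem}\label{th-dense}
There is an unconstrained second-order KT-invex problem with a C$^\infty$ objective $f:\R^4\to\R^3$ such that all its second-order KT points are properly efficient, no weighting problem has a local solution, and $\M$ is dense in the boundary of $U$.
\end{theorem}

\begin{proof}
Identify the plane $\Pi=e^\perp\subset\R^3$ isometrically with the complex plane, and write vectors of $\R^3$ as $p+\tau e$ with $p\in\Pi$. The vectors of $\R^3_+$ satisfy $|p|\leqq\sqrt6\,\tau$, as one checks on the coordinate vectors. Since $\sqrt6<3$, the epigraph $\{p+\tau e\mid\tau\geqq h(p)\}$ of any $\frac13$-Lipschitz function $h$ is stable under addition of $\R^3_+$. For $0<c<\frac13$ the closed cone
\[
C_c=\{p+\tau e\mid\tau\geqq-c|p|\}
\]
is such an epigraph, and it meets $-\R^3_+$ only at the origin.

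\emph{Step 1: the boundary.} Let $p_1,p_2,\dots$ be distinct points which are dense in $\Pi$, and let $0=c_0<c_1<c_2<\dots<\frac13$. Starting from $h_0=0$, define
\[
\psi_j(p)=h_{j-1}(p_j)+\eps_j-c_j|p-p_j|,\qquad h_j=\max(h_{j-1},\psi_j),
\]
with $\eps_j>0$. By induction $h_j$ is $c_j$-Lipschitz. The difference $h_j-h_{j-1}$ lies between $0$ and $\eps_j$, and it vanishes when $|p-p_j|\geqq\eps_j/(c_j-c_{j-1})$. We can therefore take $\eps_j$ so small that
\[
h_j(p)-h_{j-1}(p)\leqq 2^{-j}\min\{1,|p-p_1|^2,\dots,|p-p_{j-1}|^2\}\quad\textrm{for all }p.
\]
The limit $h=\lim h_j$ is $\frac13$-Lipschitz. Since $h_j=\psi_j$ near $p_j$, we have
\begin{equation}\label{apex}
h\geqq\psi_j\ \textrm{ on }\Pi,\qquad h(p)\leqq\psi_j(p)+|p-p_j|^2\ \textrm{ near }p_j.
\end{equation}
The points $z^j=p_j+h(p_j)e$ are dense in the graph of $h$. By (\ref{apex}), the epigraph of $h$ lies in $z^j+C_{c_j}$ for every $j$.

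\emph{Step 2: the objective.} Choose C$^\infty$ maps $Z:\R\to\R^3$ and $c:\R\to\R$ which, near every integer $l$, are equal to $z^j$ and $c_j$ with $j=|l|+1$. For $u\in\Pi$ let $u^2$ denote the complex square, and put
\[
F(u,r)=Z(r)+u^2-c(r)|u|^2e,\qquad\beta(u,r)=|u|^4+\sin^4\pi r.
\]
Write $F(u,r)=p+\tau e$ and set $\delta(u,r)=h(p)-\tau$. This function is continuous. By (\ref{apex}), $\delta\leqq|u|^4\leqq\beta$ near each zero of $\beta$. A partition of unity now gives a positive C$^\infty$ function $M(u,r)$ with $\delta\leqq M\beta$ everywhere. Define
\[
f(u,r,t)=F(u,r)+(1+\exp t)\,M(u,r)\,\beta(u,r)\,e,\qquad t\in\R.
\]
All values of $f$ lie in the epigraph of $h$.

\emph{Step 3: verification.} Where $\beta>0$ we have $\partial f/\partial t>0$. There $C(x)=\R^3$, and $x$ is neither a second-order KT point nor a local solution of a weighting problem.

Let $\beta=0$, that is, $x=(0,l,t)$ with an integer $l$, and let $j=|l|+1$. Then $f(x)=z^j$, $\nabla f(x)=0$, and $f''(x,d)=2(d_u^2-c_j|d_u|^2e)$. These vectors fill the boundary of $C_{c_j}$, so $C(x)=C_{c_j}$. Hence $x$ is a second-order KT point and $U-f(x)\subset C(x)$. This proves invexity. By compactness, $\max_i\xi_i\geqq\kappa|\xi|$ on $C_{c_j}$ for some $\kappa>0$, so $x$ is properly efficient. For $\lambda\in\Lambda$, the mean of $\scalpr{\lambda}{f''(x,d)}$ over the circle $|d_u|=1$ is $-2c_j<0$. So $x$ is not a local solution of ${\rm (P_\lambda)}$.

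Thus $\M=\{z^1,z^2,\dots\}$. The set $U$ lies in the epigraph of $h$. It contains every point strictly above the graph, because such a point exceeds some $z^j$ in all components. Therefore the boundary of $U$ is the graph of $h$.
\end{proof}

\section{Problems without a Constraint Qualification}
\label{s6}

Statement (W) contains no constraint qualification. In this generality the answer depends on the smoothness of the data. We use Federer's form of Sard's theorem \cite[Theorem 3.4.3]{fed69}: for a C$^k$ map on an open subset of $\R^a$ and an integer $0\leqq\nu<a$, the image of the set where the derivative has rank at most $\nu$ is null for the Hausdorff measure of dimension $\nu+(a-\nu)/k$. Consequently, for a C$^\infty$ map on a submanifold of $\R^s$ this image has Hausdorff dimension at most $\nu$. The latter statement is trivial if the dimension of the submanifold does not exceed $\nu$.

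\begin{theorem}\label{th-sard}
If {\rm (P)} is second-order KT-invex with C$^\infty$ data, then $\M$ has Hausdorff dimension at most $n-2$.
\end{theorem}

\begin{proof}
For $J\subset\{1,\dots,m\}$ let $X_J$ be the set of points of $X$ at which the functions $g_j$, $j\in J$, vanish and have linearly independent gradients. It is a C$^\infty$ submanifold.

Let $x$ be a second-order KT point which solves no weighting problem. Choose $J\subset A(x)$ so that the gradients $\nabla g_j(x)$, $j\in J$, form a basis of the span of all active gradients. Then $x\in X_J$, and the tangent space of $X_J$ at $x$ is
\[
\{\eta\mid\nabla g_j(x)\eta=0,\ j\in A(x)\}.
\]
By (\ref{cone}), $\nabla f(x)$ maps this space into $L(x)$. By Lemma \ref{lem-basic}(c), $\dim L(x)\leqq n-2$. So the restriction of $f$ to $X_J$ has rank at most $n-2$ at $x$. It remains to apply Federer's theorem to the finitely many manifolds $X_J$.
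\end{proof}

This bound is attained by Theorem \ref{th-sharp}(b). With any finite order of smoothness, on the other hand, every compact Pareto front occurs. The proof combines our models with Whitney's idea \cite{whi35} of a function which takes many values on its critical set.

\begin{theorem}\label{th-cantor}
Let $k\geqq 2$ be an integer and $Y\subset\R^n$ a nonempty compact antichain. There is a second-order KT-invex problem with C$^k$ data and a compact feasible set $S$ such that $f(S)=Y$ and every feasible point is an efficient second-order KT point. The number of variables depends only on $n$ and $k$. One constraint suffices for $n\geqq 3$, and three suffice for $n=2$.
\end{theorem}

\begin{proof}
After a translation and a positive scaling we may assume that $Y\subset[0,1]^n$. Choose an integer $l$ with $2^l>3^k$, and put $\alpha=l\log2/\log3>k$. Let $\Gamma$ be the middle-thirds Cantor set. Write $v\in\Gamma^l$ as $v_i=\sum_{j\geqq 1}2a_{ij}3^{-j}$ with $a_{ij}\in\{0,1\}$, and define
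\[
\zeta(v)=\sum_{j\geqq 1}\sum_{i=1}^l a_{ij}\,2^{-(j-1)l-i}.
\]
This function maps $\Gamma^l$ onto $[0,1]$. Let $j$ be the first level at which some digits of $v$ and $v'$ differ. Then $|v-v'|\geqq 3^{-j}$, and so
\[
|\zeta(v)-\zeta(v')|\leqq 2^{-(j-1)l}\leqq 2^l\,|v-v'|^\alpha.
\]
Applying $\zeta$ to $n$ blocks of variables, we obtain a map $Z$ of $\Gamma^{ln}$ onto $[0,1]^n$ which is H\"older with exponent $\alpha>k$. By Whitney's extension theorem \cite{whi34}, it extends to a C$^k$ map on $\R^{ln}$ whose derivatives of orders $1,\dots,k$ vanish on $\Gamma^{ln}$.

Take the model (i) for $n\geqq 3$ and the model (iii) for $n=2$. Put $E=\Gamma^{ln}\cap Z^{-1}(Y)$. Let $g_0\geqq 0$ be a C$^\infty$ function on $\R^N\times\R^{ln}$ whose zero set is the compact set $\{0\}\times E$. Consider the problem
\[
\textrm{minimize }\ Q(u)+Z(v)\quad\textrm{subject to }\ g_0(u,v)^2\leqq 0,\ u\in K.
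\]
Here $S=\{0\}\times E$ and $f(S)=Y$, so all feasible points are efficient. At each $x\in S$ the gradient and the Hessian of $g_0^2$ vanish, $\nabla f(x)=0$, and $f''(x,d)=2Q(d_u)$. Hence $C(x)=Q(K)+\R^n_+$. By (Q1), $x$ is a second-order KT point. Since $Y$ is an antichain, (Q2) gives $U-f(x)\subset C(x)$. Thus the problem is second-order KT-invex.
\end{proof}

\begin{example}\label{ex-sphere}
Apply Theorem \ref{th-cantor} to the antichain $Y=\{z\in\R^n_+\mid |z|=1\}$. It contains the coordinate vectors. If $z\in Y$ and $z>0$, then $\sum_iz_i>1$, and therefore $\scalpr{\lambda}{z}>\min_i\lambda_i$ for every $\lambda\in\Lambda$. So every such $z$ is a missed value, and $\M$ has dimension $n-1$ and full surface measure in the Pareto front. The set $U$ is closed, because $S$ is compact. Hence MFCQ cannot be omitted from Theorem \ref{th-closed} or Theorem \ref{th-rect}(a), and C$^\infty$ cannot be replaced in Theorem \ref{th-sard} by any fixed finite order of smoothness.
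\end{example}

\end{document}
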